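# ON THE RATE OF CONVERGENCE OF METHODS OF CENTERS IN CONVEX PROGRAMMING: A PROOF BY RESCALING

Claude

*Autonomous unpublished manuscript*

*Summary.* — Consider a solvable convex program with a Slater point and a unique Lagrange multiplier. For a convergent method of centers, Großmann and Kaplan determined the limit of the quotient of successive objective errors under an inverse power barrier, and gave asymptotic bounds for it under the logarithmic barrier. We prove their theorem without multiplier estimates or their convergence theory. After division by the current error, the auxiliary problems all have the same objective, and their feasible sets grow to a half-space. For inverse powers the proof only compares barrier values, and the iterates need not converge. Uniqueness can be dropped if a suitable multiplier is chosen.

## 1. INTRODUCTION

Penalty methods and methods of centers approach the problem

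$$f_0(x)\to\min!\quad\text{subject to } x\in X,\quad f_i(x)\le 0,\quad i=1,\dots,m \tag{1}$$

through auxiliary problems

$$T(x,y^k)\to\min!\quad\text{subject to } x\in X. \tag{2}$$

In a method of centers, as introduced by Huard [7], the parameter records the objective value reached so far. We are interested in the factor by which one step reduces the error in this value.

Earlier work on this factor is due to Faure/Huard [4], Lootsma [8] and Mifflin [10]. Großmann/Kaplan [6] treat it within a general scheme of convergence estimates. We take their Theorem 7 as the main theorem of that paper, since it is the only one there that gives an exact rate for an iteration.

Their proof, which follows ideas of Mifflin [9, 10], is the shortest earlier one known to us. It attaches a multiplier estimate $w^k$ to each iterate and encloses the error between two duality bounds. It then quotes from the theory of these methods [5] that the limit of the iterates is optimal and that $w^k$ converges to the Lagrange multiplier.

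The proof below needs no dual sequence. We divide the slacks by the current error and compare the resulting point with explicit points of a half-space. The whole argument consists of Lemma 1 and the proof of Theorem 1. Apart from calculus, it uses only Hölder's inequality and the separation of two disjoint convex sets in $R^{m+1}$. Theorem 2 extends it to nonunique multipliers. For completeness, section 4 derives the penalty bounds of [6, Theorems 1–5a]. The regularization rule of [6, Theorem 6] is not treated.

As in [6], $X\subseteq R^n$ is closed, the $f_i$ are continuous on $X$, and (1) has a solution $\bar x$, with value $f^*$. Vectors in $R^{m+1}$ are indexed by $0,\dots,m$ and compared componentwise. We write $f=(f_0,\dots,f_m)^T$ and $e=(1,0,\dots,0)^T$, and put

$$U=\{u\in R^{m+1}_+\mid u_0=1,\ \ u^Tf(x)\ge f^*\ \text{ for all } x\in X\}. \tag{3}$$

Thus $(1,u_1,\dots,u_m)^T\in U$ exactly when $(u_1,\dots,u_m)$ forms a saddle point of the Lagrangian together with some, and then with every, solution of (1). We call the elements of $U$ multipliers.

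## 2. RESCALING AND THE LIMITING HALF-SPACE

In sections 2 and 3 the set $X$ and the functions $f_i$ are convex, and the Slater condition holds:

$$f_i(\tilde x)<0,\quad i=1,\dots,m,\quad\text{for some }\tilde x\in X. \tag{4}$$

In the proofs of these two sections we subtract a constant from $f_0$ so that $f^*=0$. With this normalization, define for $d>0$

$$Z(d)=\{z\in R^{m+1}\mid dz\le de-f(x)\ \text{ for some }x\in X\}.$$

These are the slacks available at the objective level $d$, measured in units of $d$.

**LEMMA 1 :** *The sets $Z(d)$ are convex, and the following hold.*

(i) *If $z\in Z(d)$, then $u^Tz\le1$ for all $u\in U$.*

(ii) *If $u^Tz<1$ for all $u\in U$, then $z\in Z(d)$ for all sufficiently small $d>0$.*

*Proof :* The set $Q=f(X)+R^{m+1}_+$ is convex and contains $0$, because $f(\bar x)\le0$. Hence $Z(d)=e-d^{-1}Q$ is convex and grows as $d$ decreases. Assertion (i) is immediate from (3).

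For (ii), suppose that $z$ lies in no $Z(d)$. Then the ray $\{d(e-z)\mid d>0\}$ misses $Q$. By separation there is $\lambda\ne0$ with

$$\lambda^Tv\ge d\,\lambda^T(e-z)\quad\text{for all } v\in Q,\ d>0.$$

Letting $d\to0$ gives $\lambda^Tv\ge0$ on $Q$. In particular $\lambda\ge0$, and (4) excludes $\lambda_0=0$. Therefore $u=\lambda/\lambda_0\in U$. Taking $v=0$ gives $u^Tz\ge1$, contrary to the hypothesis. ■

*Remark :* Part (i) is the half-space inclusion used in [6]. Part (ii) says that this inclusion loses nothing at small scales. It is a geometric form of the classical relation between multipliers and directional derivatives of the optimal value (see [11, §§ 23, 29]).

## 3. METHODS OF CENTERS

For $z>0$ let

$$B(z)=\sum_{i=0}^m z_i^{-p}\quad\text{with a fixed } p>0, \tag{5}$$

or

$$B(z)=-\sum_{i=0}^m\ln z_i, \tag{6}$$

and let $B(z)=+\infty$ for all other $z$. Put $T(x,y)=B(y-f(x))$.

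The method starts from a level $y_0^1>f^*$. In step $k$ it takes a solution $x^k$ of (2) with $y^k=y_0^ke$, and sets $y_0^{k+1}=f_0(x^k)$. As in [6], we consider infinite sequences with $y_0^k>f^*$ for all $k$. The errors and their quotients are

$$d_k=y_0^k-f^*,\qquad \rho_k=\frac{d_{k+1}}{d_k}.$$

The next statement is Theorem 7 of [6], except that part (a) no longer assumes convergence of $\{x^k\}$.

**THEOREM 1 :** *Let (1) be convex and solvable, let (4) hold, and let $u^*$ be the only multiplier.*

(a) *For the barrier (5),*

$$\lim_{k\to\infty}\rho_k=\frac{S}{1+S},\qquad\text{where}\quad S=\sum_{i=1}^m(u_i^*)^{\frac p{p+1}}.$$

(b) *For the barrier (6), let $x^k\to x^*$. Then*

$$\frac{p^+}{1+p^+}\le\liminf_{k\to\infty}\rho_k\le\limsup_{k\to\infty}\rho_k\le\frac{p^0}{1+p^0},$$

*where $p^+$ is the number of elements of $I_+=\{i\ge1\mid u_i^*>0\}$, and $p^0$ is the number of indices $i\ge1$ with $f_i(x^*)=0$.*

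*Proof :* Points of the segment $(\bar x,\tilde x]$ satisfy all constraints strictly, and their objective values come arbitrarily close to $f^*=0$. So $T(x^k,y^k)$ is finite, and $0<\rho_k<1$.

Moreover $d_k\to0$. Otherwise a fixed point of that segment would give an upper bound for $T(x^k,y^k)$ independent of $k$. But $T(x^k,y^k)\to+\infty$, since the slack $d_k-d_{k+1}$ tends to zero and the other terms are bounded below. They are positive in case (a), and $f(x^k)$ is bounded in case (b).

Now put

$$z^k=e-f(x^k)/d_k\in Z(d_k).$$

If $z\in Z(d_k)$, then $d_kz\le y^k-f(x)$ for some $x\in X$. Since $B$ is nonincreasing,

$$B(d_kz^k)=T(x^k,y^k)\le T(x,y^k)\le B(d_kz).$$

Scaling the argument changes $B$ only by a positive factor or an additive constant. Hence

$$B(z^k)\le B(z)\quad\text{for all } z\in Z(d_k). \tag{7}$$

The definition of $z^k$ and Lemma 1 (i) give

$$z^k>0,\qquad z_0^k=1-\rho_k,\qquad \sum_{i=1}^m u_i^*z_i^k\le\rho_k. \tag{8}$$

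(a) Hölder's inequality gives

$$S^{p+1}\le\Big(\sum_{i=1}^m u_i^*z_i^k\Big)^p\ \sum_{i=1}^m(z_i^k)^{-p}.$$

By (8), therefore,

$$B(z^k)\ge g(\rho_k),\qquad\text{where}\quad g(\rho)=(1-\rho)^{-p}+S^{p+1}\rho^{-p}.$$

For any vector $c>u^*$ consider the point $z$ with

$$z_i=c_i^{-\frac1{p+1}}\Big/\sum_{j=0}^m c_j^{\frac p{p+1}},\qquad i=0,\dots,m. \tag{9}$$

We have $u^{*T}z<c^Tz=1$, so $z\in Z(d_k)$ for large $k$ by Lemma 1 (ii). For these $k$, (7) yields

$$g(\rho_k)\le B(z)=\Big(\sum_{j=0}^m c_j^{\frac p{p+1}}\Big)^{p+1}.$$

Letting $c\to u^*$, we obtain $\limsup g(\rho_k)\le(1+S)^{p+1}$.

On $(0,1)$ the derivative $g'(\rho)$ has the sign of $\rho-S/(1+S)$, and $g(\rho)\to(1+S)^{p+1}$ as $\rho\to S/(1+S)$. Both facts also hold for $S=0$. They force $\rho_k\to S/(1+S)$.

(b) By (7), the derivative of $B$ at $z^k$ towards any point of the convex set $Z(d_k)$ is nonnegative. That is,

$$\sum_{i=0}^m \frac{z_i}{z_i^k}\le m+1\quad\text{for all } z\in Z(d_k). \tag{10}$$

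Each of the two bounds comes from one choice of $z$.

First take $z=e-f(x^*)/d_k$. Since $f_0(x^*)=\lim d_{k+1}=0$, inequality (10) becomes

$$\frac1{1-\rho_k}+\sum_{i=1}^m\frac{f_i(x^*)}{f_i(x^k)}\le m+1.$$

The sum tends to $m-p^0$. Hence $\limsup\,(1-\rho_k)^{-1}\le1+p^0$, which is the upper bound.

For the lower bound we may assume $p^+\ge1$. Given $M>0$, take

$$z_0=-Mp^+,\qquad z_i=M/u_i^*\ \ (i\in I_+),\qquad z_i=0\ \text{ otherwise}. \tag{11}$$

Then $u^{*T}z=0$, so $z\in Z(d_k)$ for large $k$ by Lemma 1 (ii). From (10), the Cauchy–Schwarz inequality and (8),

$$\frac{m+1}M\ \ge\ \sum_{i\in I_+}\frac1{u_i^*z_i^k}-\frac{p^+}{1-\rho_k}\ \ge\ \frac{(p^+)^2}{\rho_k}-\frac{p^+}{1-\rho_k}.$$

Multiplication by $\rho_k(1-\rho_k)/p^+\in(0,1)$ gives $p^+-(1+p^+)\rho_k\le(m+1)/M$ for large $k$. As $M$ is arbitrary, the lower bound follows. ■

*Remarks :* Inequality (10) is the standard optimality condition for logarithmic centers, and testing it at an optimal point is a familiar device (compare [10]).

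Part (a) uses no stationarity condition for $x^k$. It therefore remains true for approximate centers $x^k\in X$ with

$$T(x^k,y^k)\le(1+\varepsilon_k)\inf_{x\in X}T(x,y^k),\qquad \varepsilon_k\to0.$$

The upper bounds for $T(x^k,y^k)$ and $B(z^k)$ acquire the factor $1+\varepsilon_k$, and nothing else changes.

Uniqueness of the multiplier served only to check the hypothesis of Lemma 1 (ii) at the points (9) and (11). A suitable choice of $u^*$ does this as well. Similar central multipliers occur as limits of dual paths in penalty methods [1, 2].

**THEOREM 2 :** *Let (1) be convex and solvable, let (4) hold, and put $J=\{i\ge1\mid u_i>0\text{ for some }u\in U\}$. Let $u^*$ maximize over $U$ the function*

$$\sum_{i\in J}u_i^{\frac p{p+1}}\quad\text{for the barrier (5)},\qquad\quad \prod_{i\in J}u_i\quad\text{for the barrier (6)}.$$

*Such a $u^*$ exists, and $I_+=J$. With this $u^*$, assertions (a) and (b) of Theorem 1 hold, the latter again for convergent $\{x^k\}$.*

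*Proof :* The point $2e$ lies in no $Z(d)$, since no feasible point has a negative objective value. Hence $U\neq\emptyset$ by Lemma 1 (ii). The set $U$ is closed and convex, and inserting $\tilde x$ in (3) shows that it is bounded. So $u^*$ exists.

By convexity some multiplier is positive on all of $J$. The same is then true of $u^*$. This is clear for the product, and for the sum it follows from the infinite slope of $t^{p/(p+1)}$ at $t=0$.

Differentiation at $u^*$ towards any $u\in U$ now gives

$$\sum_{i\in J}u_i\,(u_i^*)^{-\frac1{p+1}}\le\sum_{i\in J}(u_i^*)^{\frac p{p+1}},$$

where $p=0$ stands for the barrier (6). Consequently, for every $u\in U$, the point (9) satisfies

$$u^Tz\le(1+S)\Big/\sum_{j=0}^m c_j^{\frac p{p+1}}<1,$$

and the point (11) satisfies $u^Tz\le0$. Lemma 1 (ii) applies to both, and the proof of Theorem 1 goes through unchanged. ■

## 4. PENALTY METHODS

The penalty bounds of [6] follow directly from (3). The argument is the usual one with Young's inequality, and we claim no novelty for it. The quadratic estimate goes back to Eremin [3]. Convexity and (4) are now assumed only where stated.

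**THEOREM 3 :** *Let (1) be solvable and let $u\in U$. Let*

$$T(x,y)=f_0(x)+\sum_{i=1}^m\varphi_i(f_i(x)),$$

*where the functions $\varphi_i:R\to R\cup\{+\infty\}$, which depend on $y$, are nondecreasing, and the numbers $\gamma_i=\inf_t\,[\varphi_i(t)-u_it]$ are finite. Then*

$$f^*+\sum_{i=1}^m\gamma_i\le\inf_{x\in X}T(x,y)\le f^*+\sum_{i=1}^m\varphi_i(0).$$

*If (1) is convex and (4) holds, then also*

$$\inf_{x\in X}T(x,y)\le(1-\varepsilon)f^*+\varepsilon f_0(\tilde x)+\sum_{i=1}^m\varphi_i(\varepsilon f_i(\tilde x))\quad\text{for }0<\varepsilon\le1.$$

*Proof :* Adding the inequalities $\varphi_i(f_i(x))\ge u_if_i(x)+\gamma_i$ and using (3) gives the lower bound. For the upper bounds, evaluate $T$ at $\bar x$ and at $(1-\varepsilon)\bar x+\varepsilon\tilde x$. ■

With $a=y_i>0$ and $b=y_{i+m}>0$, the theorems of [6] are the following cases. Outside the indicated range of $t$ we set $\varphi_i=+\infty$.

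| Theorem in [6] | $\varphi_i(t)$ | Conditions | $\gamma_i$ | $\varphi_i(0)$ |
|---|---|---|---|---|
| 1 | $a\max\{0,t\}^p$ | $p>1$ | $-(p-1)\,a^{\frac1{1-p}}(u_i/p)^{\frac p{p-1}}$ | $0$ |
| 2 | $\frac ba\exp(at)$ | none | $\frac{u_i}a\left(1-\ln\frac{u_i}b\right)$ | $b/a$ |
| 3 | $a(t+\sqrt{t^2+b})$ | $u_i\le2a$ | $\sqrt{u_ib(2a-u_i)}$ | $a\sqrt b$ |
| 4 | $-a(-t)^p,\ t\le0$ | $0<p<1,\ u_i>0$ | $\frac{p-1}p\,(pa/u_i^p)^{\frac1{1-p}}$ | $0$ |
| 5, 5a | $a(-t)^{-p},\ t<0$ | $p>0$ | $\frac{p+1}p\,(pa\,u_i^p)^{\frac1{p+1}}$ | $+\infty$ |

Each $\varphi_i$ is convex, and $\gamma_i$ is found by solving $\varphi_i'(t)=u_i$. In the boundary cases $u_i=0$, and $u_i=2a$ in the third row, the infimum is $0$. In Theorem 5 of [6] the exponent of the multiplier is to be read as $p/(p+1)$, as in Theorem 5a there.

## 5. CONCLUDING REMARKS

The simplification lies in what the proof requires. The printed argument for Theorem 7 in [6] is brief, but it depends on the comparison lemma, on two duality bounds and on the quoted convergence theory. That theory must show that the estimates $w^k$ are bounded and that their accumulation points are multipliers. Here these ingredients are replaced by Lemma 1, which does not involve the algorithm. For inverse powers the rate then appears as the minimizer of the scalar function $g$.

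In the logarithmic case the duality argument also needs a further step. The two bounds for $f_0(x^k)-f^*$ in the proof in [6] are printed in the order opposite to that given by its inequalities (22), (23). In the correct order they yield the upper bound $m/(1+m)$. The comparison with $x^*$ in (10) supplies the stated bound $p^0/(1+p^0)$.
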